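# The Sharp Convergence Rate of Linearly Separable SMO on Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hard-margin SMO is known to converge linearly for every kernel matrix, but the proof gives no bound on the rate. We determine this rate, up to constant factors, for two Gaussian classes whose sizes are proportional to the dimension $d$. The kernel matrix may be singular. If the sample has margin $\kappa\gtrsim\sqrt{\log d/d}$, then with high probability the number of iterations that SMO needs to halve its dual error is $\Theta(d/\kappa^2)$, and no other choice of working pairs improves this order. Thus the radius–margin ratio, which in general governs only sublinear rates, here gives the linear one. We also bound the errors of the weights and multipliers, the stopping time, and the time needed to identify the support vectors. For $N$ patterns with balanced, uninformative labels, the half-life is $\Theta(d^3/(2d-N)^2)$ up to a distance of order $\sqrt{d\log d}$ from the separability threshold $N=2d$.

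## I. INTRODUCTION

Consider patterns $X_1,\dots,X_N\in\mathbb R^d$ with labels $y_i=\pm1$. The hard-margin SVM is the solution $(W^*,b^*)$ of

$$\min \tfrac12\|W\|^2\quad\text{subject to}\quad y_i(W\cdot X_i+b)\ge1,\quad i=1,\dots,N, \tag{1}$$

and its margin is $\kappa=1/\|W^*\|$. The SMO algorithm [2], [3] works on the dual problem

$$\min\ \mathcal D(\alpha)=\tfrac12\Big\|\sum_i\alpha_iy_iX_i\Big\|^2-\sum_i\alpha_i,\qquad \alpha\ge0,\quad \sum_i\alpha_iy_i=0, \tag{2}$$

and changes the maximal violating pair of multipliers at each iteration.

Linear convergence of SMO was first proved for positive definite kernel matrices [4], [5], which excludes $N>d$. López and Dorronsoro [1] removed this assumption for problem (2) and offered their result as support for the speed of SMO in practice. Their proof involves three quantities: the time at which the supporting patterns are identified, the length of a run of clipped iterations, and the angle between the error and the update direction. The first and third are controlled only by limit arguments. The second is bounded by counting rearrangements of the multipliers.

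Related work does not fill this gap. The linear rate of the pairwise Frank–Wolfe method in [6] involves a factor $N!$ and the pyramidal width of the data. That width is exponentially small, with probability bounded away from zero, already for Gaussian samples with a fixed ratio $N/d>1$ [7]. Ramesh et al. [8] remark that it is not obvious how to exclude exponentially many clipped iterations. The recent global rates of [9] concern cyclic coordinate descent without the equality constraint.

In this paper we find the rate on the standard model of high-dimensional classification: two Gaussian classes with identity covariance and $N$ proportional to $d$. We show that the half-life of the dual error is of order $d/\kappa^2$, with no logarithmic factors. Since $\|X_i\|^2\approx d$, this is the squared radius–margin ratio. When the labels carry no information, separability is lost at $N=2d$ [10], [11], and the half-life is of order $N/(2-N/d)^2$. Such a slowing down is suggested by non-rigorous replica computations for perceptron algorithms [12], [13]. To our knowledge it has not been proved for SMO. The margin itself is well understood in these models [14], [15].

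The proof has two parts. The first is a global quadratic growth inequality for $\mathcal D$ with the right dependence on $\kappa$. Growth inequalities for singular Gaussian problems appear in [16] for the Lasso. We borrow from [17] the idea of conditioning on a critical point before applying a Gaussian comparison theorem. The second part shows that clipped iterations cost only a constant factor. It combines a property of the selection rule with the block decomposition of compressed sensing [18] and a dyadic argument of Rademacher–Menshov type.

Section II reviews SMO and sets up the model. Section III contains the results and their proofs, and Section IV discusses their scope.

## II. THE SMO ALGORITHM AND ITS CONVERGENCE

Put $\beta_i=y_i\alpha_i$, so that $W=\sum\beta_iX_i$ and $\sum\beta_i=0$. The derivative of $\mathcal D$ with respect to $\beta_i$ is $F_i=W\cdot X_i-y_i$. The coordinates of $\beta$ that may increase, and those that may decrease, are respectively

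$$I_L=\{i: y_i=1\text{ or }\alpha_i>0\},\qquad I_U=\{i: y_i=-1\text{ or }\alpha_i>0\}.$$

SMO starts at $\alpha^0=0$. At iteration $t$ it takes an index $L^t$ minimizing $F^t$ on $I_L$ and an index $U^t$ maximizing $F^t$ on $I_U$, with ties broken arbitrarily. The KKT gap is $\Delta^t=F^t_{U^t}-F^t_{L^t}$. If $\Delta^t\le0$, the point is optimal and stays fixed.

Otherwise let $Z^t=X_{U^t}-X_{L^t}$. SMO adds $\mu^t$ to $\beta_{L^t}$ and subtracts it from $\beta_{U^t}$, where $\mu^t$ is the largest feasible step not exceeding $\Delta^t/\|Z^t\|^2$. The iteration is *clipped* if $\mu^t$ is smaller than this value, in which case a positive multiplier becomes zero. With $D^t=\mathcal D(\alpha^t)$,

$$D^t-D^{t+1}=\mu^t\Delta^t-\tfrac12(\mu^t)^2\|Z^t\|^2\ge\tfrac12\mu^t\Delta^t\ge\tfrac12(\mu^t)^2\|Z^t\|^2. \tag{3}$$

An unclipped iteration gains exactly $(\Delta^t)^2/(2\|Z^t\|^2)$.

Let $\alpha,\alpha'$ be feasible, and compute $F,\Delta,I_L,I_U$ at $\alpha$. The positive and negative parts of $\beta'-\beta$ have equal mass and are supported in $I_L$ and $I_U$. Hence

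$$F\cdot(\beta-\beta')\le\tfrac12\Delta\|\alpha-\alpha'\|_1. \tag{4}$$

Write $h=\mathcal D(\alpha)-D^*$ for the dual error. Expanding $\mathcal D$ at $\alpha$ and at an optimum $\alpha^*$ gives

$$h\le\tfrac12\Delta\|\alpha-\alpha^*\|_1,\qquad \|W-W^*\|^2\le2h. \tag{5}$$

The second inequality has an analogue for any two iterates.

**Proposition 1:** For $s<t$ we have $\|W^t-W^s\|^2\le8(D^s-D^t)$.

**Proof.** We may assume that $\Delta^q>0$ for $s\le q<t$. Let $r$ minimize $\Delta^q$ in this range, and take $q\in\{s,t\}$. By (3), $\|\alpha^q-\alpha^r\|_1\le4|D^q-D^r|/\Delta^r$. Then (4) yields

$$\tfrac12\|W^q-W^r\|^2=D^q-D^r+F^r\cdot(\beta^r-\beta^q)\le D^q-D^r+2|D^q-D^r|.$$

Thus $\|W^t-W^s\|\le\sqrt{6(D^s-D^r)}+\sqrt{2(D^r-D^t)}$, and Cauchy–Schwarz finishes the proof. ∎

We will use the nearest point form of (2). Let $A$ be the matrix with columns $y_iX_i$. Let $\Lambda$ be the set of $\lambda\ge0$ whose entries sum to $1/2$ on each class. Then $\kappa=\min_\Lambda\|A\lambda\|$, where $\kappa=0$ for a non-separable sample.

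Suppose $\kappa>0$. Every feasible $\alpha$ can be written as $\nu\lambda/\kappa^2$ with $\lambda\in\Lambda$ and $\nu=\kappa^2\|\alpha\|_1$. Substitution shows that $D^*=-1/(2\kappa^2)$ and

$$2\kappa^2h=\nu^2f(\lambda)+(1-\nu)^2,\qquad f(\lambda)=\|A\lambda\|^2/\kappa^2-1\ge0. \tag{6}$$

Let $\lambda^*=\kappa^2\alpha^*$, $u=A\lambda^*/\kappa$ and $z=A^Tu$. Write $z_i=\theta_{y_i}+\sigma_i$, where $\theta_\pm$ is the minimum of $z$ on each class. The slacks $\sigma_i\ge0$ vanish on the support $H$ of $\lambda^*$. Moreover, $\kappa=(\theta_++\theta_-)/2$ and $F_i^*=-b^*+y_i\sigma_i/\kappa$. For $x=\lambda-\lambda^*$,

$$f(\lambda)=\|Ax\|^2/\kappa^2+2\,\sigma\cdot x/\kappa. \tag{7}$$

**The model.** The labels are fixed, with class sizes $N_\pm$. The patterns are independent, with $X_i\sim\mathcal N(y_iM,I_d)$. For a fixed $\Gamma\ge1$ we assume

$$d/\Gamma\le N_\pm\le\Gamma d,\qquad \rho:=\|M\|\le\Gamma.$$

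The letters $c,C$ denote positive constants that depend only on $\Gamma$ and may change between occurrences. We assume throughout that $d$ is large enough in terms of $\Gamma$.

We need three published facts. In them $G$ is an $m\times n$ standard Gaussian matrix, $g,g'$ are independent standard Gaussian vectors of the appropriate lengths, and $r\ge0$.

- **(G1)** [19] With probability at least $1-2e^{-r^2/2}$, every unit vector $v$ satisfies $\big|\|Gv\|-\sqrt m\big|\le\sqrt n+r$.
- **(G2)** [20] Let $T$ be a set of unit vectors, with width $w(T)=\mathbb E\sup_{v\in T}g\cdot v$. With probability at least $1-e^{-r^2/2}$, we have $\inf_T\|Gv\|\ge\sqrt{m-1}-w(T)-r$.
- **(G3)** [21] For a compact convex set $\Lambda$ and any real $a$,
$$\mathbb P\big(\min_\Lambda\|G\lambda\|>a\big)\le2\,\mathbb P\big(\min_\Lambda(\|g\|\|\lambda\|+g'\cdot\lambda)_+\ge a\big).$$

The nonnegative unit vectors of $\mathbb R^N$ have width at most $\sqrt{N/2}$, and $\|\lambda\|\ge N^{-1/2}$ on $\Lambda$. Projecting the patterns on a hyperplane orthogonal to $M$ and using (G2), we get

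$$\kappa\ge\big(\sqrt{d-2}-\sqrt{N/2}-r\big)/\sqrt N \tag{8}$$

with probability at least $1-e^{-r^2/2}$.

**Proposition 2:** Let $K=(X_i\cdot X_j)$. There is a constant $R=R(\Gamma)\ge1$ such that, with probability at least $1-2Ne^{-N^{1/3}}$,

$$\|K_{JJ}/d-I\|\le R\,(|J|/N)^{1/3}\quad\text{for every index set }J. \tag{9}$$

**Proof.** For $|J|=n$, apply (G1) to the noise in the columns $J$, with $r^2=2n\log(eN/n)+2N^{1/3}\le CN(n/N)^{2/3}$. The means add a matrix of norm $\rho\sqrt n$. A union bound over $J$ gives the claim. ∎

Under (9) we have $d\le\|X_i-X_j\|^2\le Cd$ for $i\ne j$, and $\|A\|\le C\sqrt d$. Let $\bar\lambda$ be the center of $\Lambda$, with entries $1/(2N_\pm)$. Then also $\kappa\le\|A\bar\lambda\|\le C$.

## III. LINEAR CONVERGENCE RATE

The first ingredient is a growth inequality, which holds even though $\mathcal D$ may be linear along a subspace of dimension proportional to $N$.

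**Theorem 1:** There is a constant $C_0=C_0(\Gamma)\ge1$ such that, for $\kappa_0=C_0\sqrt{\log d/d}$, the following holds with probability at least $1-d^{-11}$. If $\kappa\ge\kappa_0$, then $\alpha^*$ is unique, $\lambda_i^*+\sigma_i\ge d^{-16}$ for all $i$, and

$$\mathcal D(\alpha)-D^*\ge c\,\kappa^2\|\alpha-\alpha^*\|_1^2\quad\text{for every feasible }\alpha. \tag{10}$$

The second ingredient is deterministic. Apart from an additive term $2N$, it allows us to count iterations as if none were clipped.

**Theorem 2:** Assume (9). If $\Delta^q\ge\epsilon>0$ for all $s\le q<t$, then

$$t-s\le2N+C_R\,d\,(D^s-D^t)/\epsilon^2,$$

where $C_R$ depends only on $R$.

We first draw the consequences and then prove both theorems. Define:

- the *half-life* $\tau$, the least positive integer with $h^{t+\tau}\le h^t/2$ for all $t\ge0$;
- the *stopping time* $T_\epsilon$, the first $t$ with $\Delta^t\le\epsilon$;
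- the *identification time* $T_H$, the first $t$ from which the support of $\alpha^t$ always equals $H$.

**Theorem 3:** With probability at least $1-d^{-10}$, if $\kappa\ge\kappa_0$ then

$$\frac{d}{100\,\kappa^2}\le\tau\le\frac{Cd}{\kappa^2}. \tag{11}$$

On the same event, for all $t\ge0$ and $0<\epsilon\le1/2$,

$$\frac{\|W^t-W^*\|^2}{\|W^*\|^2}+\frac{\|\alpha^t-\alpha^*\|_1^2}{\|\alpha^*\|_1^2}\le C\,2^{-t/\tau}, \tag{12}$$

$$\frac{d}{100\,\kappa^2}\le T_\epsilon\le\frac{Cd}{\kappa^2}\log\frac1\epsilon,\qquad T_H\le\frac{Cd}{\kappa^2}\log d. \tag{13}$$

Both lower bounds remain valid for any other sequence of violating pairs.

**Proof.** We work on the event where (9) and Theorem 1 hold.

*Upper bounds.* Combining (5) and (10) gives $(\Delta^t)^2\ge c\kappa^2h^t$. Fix $s$ with $h^s>0$. As long as $h^q>h^s/2$, the gap is at least $(c\kappa^2h^s/2)^{1/2}$. By Theorem 2 this lasts at most $2N+Cd/\kappa^2$ iterations. Since $\kappa\le C$, the upper bound in (11) follows.

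We have $2h^0=\|W^*\|^2=\|\alpha^*\|_1=\kappa^{-2}$, so (5) and (10) give (12). After $C\tau\log(1/\epsilon)$ iterations, $h\le\epsilon^2/\kappa^2$. Theorem 2 then shows that the gap falls below $\epsilon$ within $Cd/\kappa^2$ further iterations.

*Identification.* After $C\tau\log d$ iterations we have $h\le d^{-40}$. From then on, (5) and (10) give

$$|\alpha_i-\alpha_i^*|\le d^{-19},\qquad |F_i-F_i^*|\le d^{-19}\qquad\text{for all }i.$$

On the other hand, $\alpha_i^*\ge cd^{-16}$ on $H$, and $y_i(F_i^*+b^*)\ge cd^{-16}$ off $H$. The multipliers in $H$ therefore stay positive, so $H\subset I_L\cap I_U$. An index outside $H$ cannot be $L^t$ if its label is $1$, nor $U^t$ if its label is $-1$. Hence its multiplier never increases.

While some multiplier outside $H$ is positive, the gap is at least $cd^{-16}$. An unclipped iteration would then gain at least $cd^{-33}>h$, which is impossible. So each such iteration sets a multiplier outside $H$ to zero, and there are at most $N$ of them.

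*Lower bounds.* We use only (3), with $\Delta^q$ the violation of the chosen pair. Since $\|Z^q\|^2\ge d$, we have $\sum_q(\mu^q)^2\le2h^0/d=1/(d\kappa^2)$. One iteration changes $\|\alpha\|_1$ by at most $2\mu^q$, so

$$\nu^t=\kappa^2\|\alpha^t\|_1\le2\kappa\sqrt{t/d}.$$

If $t\le d/(100\kappa^2)$, then $\nu^t\le1/5$. Now (6) gives $h^t\ge0.64\,h^0$, and (5) gives $\Delta^t\ge(1-\nu^t)^2/(1+\nu^t)>1/2$. ∎

We next express the rate in terms of $N$ and $d$ alone, in Cover's setting of labels unrelated to the patterns.

**Theorem 4:** Let $M=0$, $N_+=N_-=N/2$ and $d\le N\le2d-C_1\sqrt{d\log d}$, where $C_1$ is a sufficiently large absolute constant. With probability at least $1-2d^{-10}$, the sample is separable and

$$\frac{c\,d^3}{(2d-N)^2}\le\tau\le\frac{C\,d^3}{(2d-N)^2}.$$

**Proof.** Put $a=\sqrt{d/N}-1/\sqrt2$, which is of order $(2d-N)/d$, and $\eta=\sqrt{\log d/d}$. Each estimate below fails with probability at most $d^{-11}$.

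By (8), $\kappa\ge a-C\eta$. For the upper bound, evaluate the minimum on the right of (G3) at the $\lambda\in\Lambda$ that is proportional to $(-g_i')_+$ on each class. By Bernstein's inequality, up to factors $1+O(\eta)$,

- the sum of $(-g_i')_+$ over either class is $N/(2\sqrt{2\pi})$;
- $\sum_i(-g'_i)_+^2=N/2$ and $\|g\|^2=d$.

Therefore $\|g\|\|\lambda\|+g'\cdot\lambda=\sqrt\pi\,a+O(\eta)$, and $\kappa\le\sqrt\pi\,a+C\eta$. For large $C_1$ it follows that $\kappa\ge\kappa_0$ and that $\kappa$ is of order $a$. Theorem 3 with $\Gamma=2$ completes the proof. ∎

It remains to prove the two ingredients. We begin with the deterministic one.

**Proof of Theorem 2.** Put $\Omega=48d(D^s-D^t)/\epsilon^2$. By (9), $\|Z^q\|^2\le4Rd$, so there are at most $R\Omega$ unclipped iterations. Each of them enlarges the support of $\alpha$ by at most two, and a clipped iteration never enlarges it. Hence at most $N+2R\Omega$ clipped iterations make the support smaller.

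Every remaining iteration empties one multiplier and fills another of the same class that was zero. These are the *shuffling* iterations of [1], and they are the ones we must count.

*A shuffle forces a change of the gradient.* Say that an index *switches* when its multiplier passes from zero to positive or conversely. Consider a shuffle $q$ with pair $(L,U)$. At most $N$ shuffles are such that neither index has switched during $[s,q)$, and we discard them. For any other, let $p<q$ be the last iteration at which $L$ or $U$ switched. We claim that $F_U^p\le F_L^p$.

Suppose that both labels are $1$, so that $\alpha_U^q>0=\alpha^q_L$.

- If $U$ switched at $p$, it was filled, so $U=L^p$. Since $L$ always belongs to $I_L$, the claim follows.
- Otherwise $L$ was emptied at $p$, so $L=U^p$. As $U$ did not switch during $[p,q)$, we have $\alpha^p_U>0$. Thus $U\in I_U$ at iteration $p$, and the claim follows again.

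The case of labels $-1$ is symmetric.

Since $F_U^q-F_L^q\ge\epsilon$, some $i\in\{L,U\}$ satisfies $|F_i^q-F_i^p|\ge\epsilon/2$. We attach the pair $(i,[p,q])$ to the shuffle. Both indices switch at $q$, so the intervals attached to a given index have disjoint interiors.

*A change of clock.* Place iterate $q$ at time $48d(D^s-D^q)/\epsilon^2\in[0,\Omega]$, and interpolate $\beta$ linearly. For a time interval $I$ of length $k$, let $x_I$ be $d/\epsilon$ times the increment of $\beta$ over $I$. Then

$$\|x_I\|_1\le k/12,\qquad x_I^TKx_I/d\le k/2. \tag{14}$$

The first bound follows from (3). Proposition 1 gives the second, with $k/6$ on the right, when $I$ joins two iterates, and hence also when $I$ lies within one step. A general interval consists of at most three such pieces.

Put $E=K/d-I$, so that the increment of $F$ over $I$ is $\epsilon(x_I+Ex_I)$. Let $k_0=N/(120R)^3$. We claim that if $k\le k_0$ and $J$ is a set of $n\ge1$ indices, then

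$$\sum_{i\in J}|(Ex_I)_i|\le3R\,(k/N)^{1/3}(n+k). \tag{15}$$

Write $x=x_I$. If $k<1$, split $x$ into single coordinates. By (9), the left side is at most $R((n+1)/N)^{1/3}\sqrt n\,k$, which suffices.

If $k\ge1$, order the entries of $x$ by decreasing absolute value and cut them into blocks of size $\lceil k\rceil$. The Euclidean norms of the blocks add up to at most $\|x\|+\|x\|_1/\sqrt k\le\|x\|+\sqrt k$. Applying (9) to pairs of blocks and using (14),

$$\|x\|^2\le k/2+R(4k/N)^{1/3}(\|x\|+\sqrt k)^2\le k/2+(\|x\|^2+k)/4.$$

Thus $\|x\|\le\sqrt k$. The left side of (15) is then at most $2R((n+2k)/N)^{1/3}\sqrt{nk}$, which again suffices.

*Counting.* At most $N\Omega/k_0=(120R)^3\Omega$ attached intervals are longer than $k_0$. Let $P$ be the number of the others. For each of these pairs $(i,I)$,

$$\tfrac12\le|(x_I)_i|+|(Ex_I)_i|.$$

By disjointness and (14), the first terms add up to at most $\Omega/12$.

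For the second terms, use the dyadic intervals of lengths $k_l=2^{-l}k_0$, $l\ge0$. Up to its endpoints, $I$ is the union of the maximal dyadic intervals that it contains, and there are at most two of each length. For a dyadic interval $B\subset[0,\Omega]$, let $J_B$ be the set of indices $i$ whose attached intervals use $B$. Each index uses $B$ at most once. At each level, the sizes $|J_B|$ add up to at most $2P$ and the lengths add up to at most $\Omega$. So (15) gives

$$\frac P2\le\frac\Omega{12}+3R\sum_{l\ge0}(k_l/N)^{1/3}(2P+\Omega)\le\frac\Omega{12}+\frac{2P+\Omega}8.$$

Hence $P\le\Omega$. Adding all the counts, $t-s\le2N+(3R+(120R)^3+1)\Omega$. ∎

**Proof of Theorem 1.** To obtain (10) it is enough to show that

$$f(\lambda)\ge c\|\lambda-\lambda^*\|_1^2\quad\text{for all }\lambda\in\Lambda. \tag{16}$$

Indeed, $\kappa^2\|\alpha-\alpha^*\|_1\le\nu\|\lambda-\lambda^*\|_1+|1-\nu|$, and we can then apply (6). The plan is to find the law of the data given the solution, and to apply (G2) under that law to the directions in which the slack term of (7) is small.

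We first randomize the mean. Let $V$ be the space of vectors that sum to zero on each class. The failure event of the theorem is rotation invariant and depends only on $A|_V$ and $a=A\bar\lambda$. The restriction $A|_V$ is standard Gaussian and independent of $a$. We may therefore take $M=\rho\omega$, with $\omega$ a uniform unit vector. With $v_0=\|\bar\lambda\|^2\ge c/d$, the density of $a$ is then

$$(2\pi v_0)^{-d/2}\,e^{-(\|a\|^2+\rho^2)/(2v_0)}\ \mathbb E_\omega\cosh(\rho\,a\cdot\omega/v_0).$$

The last factor increases with $\rho$. So the density loses at most a constant factor when $\rho^2$ is replaced by any number in $[\rho^2,\rho^2(1+1/d)]$. For $M\sim\mathcal N(0,\rho^2I/d)$, the value $\|M\|^2$ lies in this interval with probability at least $c/\sqrt d$.

It thus suffices to prove a failure probability $O(d^{-12})$ for this Gaussian $M$. We call events of that probability *negligible*. The rows of $A$ are now independent $\mathcal N(0,\Sigma)$ vectors, where $\Sigma=I+(\rho^2/d)\mathbf 1\mathbf 1^T$.

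For an index set $J$ meeting both classes, let $V_J$ consist of the vectors of $V$ supported in $J$. It has dimension $|J|-2$. Almost surely every $A|_{V_J}$ has maximal rank. If $\kappa>0$ and $J=\{i:\sigma_i=0\}$, then $u\perp AV_J$. Hence $|J|\le d+1$, the map $A|_{V_J}$ is injective, and $\lambda^*$ is unique. We write

$$n=|H|-2,\qquad j=d-n\ge1.$$

Let $A'$ be the $(d-1)\times N$ matrix obtained by projecting the columns of $A$ on $u^\perp$. For $x\in V$, let $\Pi x$ be the projection of $(x,0)\in\mathbb R^{N+1}$ on the hyperplane orthogonal to $\hat\lambda=(\lambda^*,\rho/\sqrt d)$.

**Proposition 3:** Condition on $\kappa>0$ and on the set $H$. Then $u$, $z$ and $(\lambda^*,A')$ are independent, and the following hold.

(a) The variables $\theta_\pm$ and $(\sigma_i)_{i\notin H}$ have joint density proportional to $\kappa^{j-1}e^{-z^T\Sigma^{-1}z/2}$ on $\{\kappa>0,\ \sigma\ge0\}$.

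(b) The vector $\lambda^*$ has density proportional to $(\|\lambda\|^2+\rho^2/d)^{-(d+1)/2}$ on the face of $\Lambda$ with support $H$.

(c) Condition also on $u,z,\lambda^*$, and let $G$ be a $(d-1)\times(N+1)$ standard Gaussian matrix. An event that has probability $p$ for $G\Pi$ has probability at most $d\sqrt p$ for $A'|_V$.

**Proof.** Fix $H$ and let $\lambda_H$ be the center of the corresponding face, so that $\lambda_H\perp V_H$. Let $B$ be the matrix of $A|_{V_H}$ in an orthonormal basis. Almost surely there is a unique representation

$$A\lambda_H=\kappa u-B\xi,\qquad \kappa>0,\quad \|u\|=1,\quad B^Tu=0,\quad \xi\in V_H.$$

Put $\lambda=\lambda_H+\xi$ and $z=A^Tu$. Define $\theta_\pm$ as the values of $z$ on the two classes of $H$, and $\sigma_i=z_i-\theta_{y_i}$. The conditioning event is exactly that $\lambda>0$ on $H$ and $\sigma\ge0$.

For fixed $B$, passing from $A\lambda_H$ to $(\kappa,u,\xi)$ has Jacobian $\kappa^{j-1}\det(B^TB)^{1/2}$. We then exchange the order of integration on $\{B^Tu=0\}$, so that $u$ is chosen first. On this set the map $(B,u)\mapsto B^Tu$ has Jacobian $1$ in $B$ and $\det(B^TB)^{1/2}$ in $u$. By the coarea formula, the exchange contributes a second factor $\det(B^TB)^{1/2}$. This is the usual Blaschke–Petkantschin computation.

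The Gaussian density of $A$ splits into a factor for $z$ and a factor for $A'$, and the only constraint on $A'$ is $A'\lambda=0$. Up to a constant, the joint law is therefore the product of $du$, the density in (a), and

$$(\lambda^T\Sigma\lambda)^{-(d-1)/2}\,\det(B^TB)\ \mathbb Q_\lambda(dA')\,d\lambda.$$

Here, under $\mathbb Q_\lambda$, the rows of $A'$ are independent $\mathcal N(0,\Sigma)$ vectors conditioned to be orthogonal to $\lambda$. The first factor comes from the density of $A'\lambda$ at zero. This proves independence and (a).

We have $\lambda^T\Sigma\lambda=\|\hat\lambda\|^2$ and $\Sigma x=x$ on $V$. Thus, on $V$, a row has covariance

$$x\cdot x'-(x\cdot\lambda)(x'\cdot\lambda)/\|\hat\lambda\|^2=\Pi x\cdot\Pi x'$$

under $\mathbb Q_\lambda$. In other words, $A'|_V$ has the law of $G\Pi$.

On $V_H$ this covariance has determinant $(\|\lambda_H\|^2+\rho^2/d)/\|\hat\lambda\|^2$. By Gram–Schmidt, $\det(B^TB)$ is distributed as this number times a product of independent variables $\chi^2_j,\dots,\chi^2_{d-1}$. Taking the expectation gives (b). Moreover,

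$$\frac{\mathbb E[\det(B^TB)^2]}{(\mathbb E\det(B^TB))^2}=\prod_{m=j}^{d-1}\Big(1+\frac2m\Big)\le d^2,$$

so (c) follows from Cauchy–Schwarz. ∎

The conditional estimates below are uniform in $H$, so no union bound over supports is needed.

**Proposition 4:** Outside a negligible event, $\kappa\ge\sqrt{\log d/d}$ implies:

(i) $\#\{i\notin H:\sigma_i\le r\}\le Crd$ for all $r\ge d^{-1/2}$;

(ii) $j\ge c\kappa d$;

(iii) if $|H|\ge d/2$, then $\#\{i\in H:\lambda_i^*\le\delta/d\}\ge c\delta d$ for all $\delta\in[d^{-1/2},2]$;

(iv) $\lambda_i^*+\sigma_i\ge d^{-16}$ for all $i$.

**Proof.** (i) By (G1), $\|z\|\le\|A\|\le C\sqrt d$ outside a negligible event. Then $\theta_\pm\le\|z\|/\sqrt{N_\pm}\le C$. Since $\theta_++\theta_->0$, we get $|\theta_\pm|\le C$.

The function $e^{-z^T\Sigma^{-1}z/2}$ is proportional to the average of $e^{-\|z-\eta\mathbf 1\|^2/2}$ over $\eta\sim\mathcal N(0,\rho^2/d)$. Adjoin $\eta$ as an additional random variable. Given $z$, it is Gaussian with variance at most $\rho^2/d$ and mean at most $\|z\|/\sqrt N$ in absolute value. So $|\eta|\le C$ outside a negligible event.

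Given $H,\theta_\pm,\eta$, the slacks off $H$ are independent. Each is the excess of a standard normal variable over $\theta_{y_i}-\eta$, conditioned to be positive. When $|\theta_\pm|,|\eta|\le C$, their densities are bounded by a constant. Chernoff's inequality at the dyadic multiples of $d^{-1/2}$ gives (i). The same density bound makes $\min_{i\notin H}\sigma_i<d^{-16}$ negligible.

(ii) We first check that $\kappa+\bar\lambda\cdot\sigma\ge c$. If $N<3d/2$, this follows from (8), applied conditionally on $M$. Otherwise at least $d/2-1$ indices lie outside $H$, and by (i) at least half of them have $\sigma_i\ge c$.

Put $v_1=\bar\lambda^T\Sigma\bar\lambda\le C/d$. The vector $e=\Sigma\bar\lambda/v_1$ is constant on each class. Adding it to $z$ leaves $\sigma$ unchanged and raises $\kappa$ by one. Condition on the line $z+\mathbb Re$. On this line, $z^T\Sigma^{-1}z$ equals a constant plus $(\bar\lambda\cdot z)^2/v_1$, and $\bar\lambda\cdot z=\kappa+\bar\lambda\cdot\sigma$. By (a), the density of $\kappa$ is proportional to

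$$\kappa^{j-1}e^{-Q(\kappa)},\qquad Q(\kappa)=\kappa(\kappa+2\bar\lambda\cdot\sigma)/(2v_1).$$

As $Q(\kappa/2)\le Q(\kappa)/2$, a change of variable gives $\mathbb E\,e^{Q/2}\le2^j$. So, outside a negligible event,

$$c\kappa d\le Q(\kappa)\le2j+24\log d.$$

Since $\kappa d\ge\sqrt d$, this proves (ii).

(iii) The density in (b) is proportional to $\int_0^\infty\zeta^{(d-1)/2}e^{-\zeta(\|\lambda\|^2+\rho^2/d)}d\zeta$. Adjoin $\zeta$ as an additional variable. Given $\lambda^*$, it has a Gamma law with shape $(d+1)/2$ and rate at least $1/(d+1)$. Thus $\zeta\le(d+1)^2$ outside a negligible event.

Form at least $d/10$ disjoint pairs within the larger class of $H$. At least half of them have a sum $a\le10/d$. Condition on $\zeta$, the pair sums and the unpaired entries. The first entries of the pairs are then independent, with densities proportional to $e^{-\zeta(x^2+(a-x)^2)}$ on $[0,a]$. For $a\le10/d$ this function varies by a bounded factor, so the entry is at most $\delta/d$ with probability at least $c\delta$. Chernoff's inequality at the dyadic multiples of $d^{-1/2}$ gives (iii).

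(iv) The slacks were treated in (i). Let $i\ne i'$ belong to the same class of $H$, and condition on all other entries. By (b), the density of $\lambda_i^*/(\lambda^*_i+\lambda^*_{i'})$ is symmetric about $1/2$ and increasing on $[0,1/2]$. So this ratio is below $d^{-14}$ with probability at most $d^{-14}$. Take a union bound over $i,i'$. As the largest entry of each class is at least $1/(2d)$, (iv) follows. ∎

We can now prove (16). Condition on $H,u,z,\lambda^*$ satisfying Proposition 4, with $\kappa\ge\kappa_0$. Let $\gamma>0$ be a small constant, to be fixed below. By (7), we only need to consider those $x=\lambda-\lambda^*\ne0$ for which

$$\sigma\cdot x\le\gamma^2\kappa\|x\|_1^2, \tag{17}$$

and to show that they satisfy $\|A'x\|\ge c\kappa\|x\|_1$.

We divide these vectors into $O(\log d)$ groups. The *bottom group* has $\|x\|_1\le\kappa$, and for it we set $\delta=\kappa$. The other groups have $\delta<\|x\|_1\le2\delta$, for $\delta=\kappa,2\kappa,4\kappa,\dots$ below $2$.

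Write $\Pi x=(x,0)-p\hat\lambda$. Its first $N$ coordinates sum to $-p$, so

$$|p|\le\sqrt N\|\Pi x\|,\qquad \|x\|_1\le2\sqrt N\|\Pi x\|. \tag{18}$$

Fix a nonempty group, and put $v=\sqrt d\,\Pi x/\|\Pi x\|$ for $x$ in it. By (17) and (18), the pattern indices outside $H$ satisfy

$$v_i\ge0,\qquad\sum_{i\notin H}\sigma_iv_i\le C\gamma^2\delta^2d.$$

For $i\in H$ we have $(\Pi x)_i\ge-(1+|p|)\lambda_i^*$. Outside the bottom group, (18) therefore gives $v_i\ge-\ell_i$, where $\ell_i=Cd\lambda_i^*/\delta$. In the bottom group we put $\ell_i=\infty$.

Let $T$ be the set of the unit vectors $v/\sqrt d$. To bound its width, write

$$2g\cdot v=d+\sum_{i=1}^{N+1}(2g_iv_i-v_i^2).$$

With $r=\gamma\delta$, the $i$th term is at most

- $g_i^2-(-g_i-\ell_i)_+^2$ for $i\in H$;
- $(g_i-\sigma_i/r)_+^2+2\sigma_iv_i/r$ for a pattern index $i\notin H$;
- $g_i^2$ for $i=N+1$.

Let $\Psi(a)=\mathbb E(g_1-a)_+^2$. Since $r\ge d^{-1/2}$ for large $d$, part (i) gives

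$$\sum_{i\notin H}\Psi(\sigma_i/r)\le Crd\sum_{m\ge0}(m+1)\Psi(m)\le C\gamma\delta d.$$

Using $|H|=d+2-j$, we arrive at

$$2\sqrt d\,w(T)\le2d+3-j-\sum_{i\in H}\Psi(\ell_i)+C\gamma\delta d. \tag{19}$$

In every case $j+\sum_H\Psi(\ell_i)\ge c\delta d$. For the bottom group this is (ii). For another group, either $|H|<d/2$ and then $j\ge d/2$, or (iii) supplies $c\delta d$ indices with $\ell_i\le C$. None of these constants depends on $\gamma$ or $C_0$. We can therefore fix $\gamma$ so small that (19) yields $w(T)\le(1-c\kappa)\sqrt d$.

By (G2) and (18), the inequality

$$\|G\Pi x\|\ge c\kappa\sqrt d\,\|\Pi x\|\ge c\kappa\|x\|_1$$

holds on all groups, except with probability $Ce^{-c\kappa^2d}\log d$. By Proposition 3(c), it holds for $A'$ except with probability $d\,(Ce^{-c\kappa^2d}\log d)^{1/2}$. This is at most $d^{-12}$ once $C_0$ is large enough. So (16) holds, and together with (iv) it proves Theorem 1. ∎

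## IV. DISCUSSION AND CONCLUSIONS

For two Gaussian classes of size proportional to $d$, we have shown that the half-life of hard-margin SMO is of order $d/\kappa^2$. This makes each of the three steps of [1] quantitative. The support vectors are identified after $O(d\kappa^{-2}\log d)$ iterations. Clipping costs a constant factor overall. Finally, the bound $(\Delta^t)^2\ge c\kappa^2h^t$ shows that the cosine studied in [1] is at least $c\kappa/\sqrt d$.

With the kernel matrix stored, an iteration takes $O(N)$ operations. For a margin bounded away from zero, SMO therefore reaches a gap $\epsilon$ in $O(N^2\log(1/\epsilon))$ operations, the cost of reading that matrix $O(\log(1/\epsilon))$ times. Across the range of Theorem 4, the iteration count at a fixed tolerance rises from order $N$ to order $N^2/\log N$. Since the lower bounds hold for all pair selections, a better selection rule cannot remove this slowing down.

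Several questions remain open. Our bounds match for the half-life and for every fixed tolerance, but we have not proved that the factor $\log(1/\epsilon)$ in (13) is necessary. The upper bounds concern the maximal violating pair, and the proof of Theorem 2 uses the exactness of that choice. Theorem 2 applies to any kernel matrix satisfying (9), whereas Theorem 1 relies on isotropic Gaussian noise. Extending the growth inequality to other distributions, to nonlinear kernels and to the soft margin is the natural next step.
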